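# Adding Layers and Increasing Width: Short Proofs of Ho's Hierarchy Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho [1989] proved two hierarchy theorems for threshold networks with n binary inputs and m binary outputs. At width max{n, m}, each added layer gives new functions until no number of layers can give more. With two layers, each added hidden neuron gives new functions until all functions are computed. We prove both theorems for all n and m, in one paragraph each and without lemmas. The width proof extends to every fixed depth of at least two. We also recover the lower bounds with which Ho compares layers and width for m = O(n), using a short argument of Chow in place of a theorem on the size of weights.

## 1 Introduction

A layered connectionist machine can be enlarged by one layer or by one unit of width. The main result of [Ho, 1989] is that, in two extreme cases, either step enlarges the class of computable functions until that class reaches its limit. This time and space hierarchy consists of Theorem 3 (with Corollary 4) and Theorem 7 of that paper, which are Theorems 1 and 4 below.

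Our main simplification concerns width. Ho writes a function in sum of products form, minimizes over ways of deleting product terms, and restores one term with a dominating weight. We give a new neuron the outgoing weight vector *desired output minus present net input*. This overwrites one value of the function exactly, in all m coordinates at once, and the theorem follows. For depth, we condense Ho's argument to one recurrence. Ho also derives counting estimates from a theorem of [Hong, 1987] on replacing real weights by short integers. We count without bounding any weight. Section 3 ends by explaining which forms of these estimates we prove, since not all of them are true as written.

The underlying ideas have earlier sources. Changing a function one input at a time is the idea of Ho's proof and of Trevisan's short proof of the circuit size hierarchy, recorded in [Jukna]. Recent uses include [Krinkin, 2026] and [Redina, 2026]. The circuit argument attaches an OR gate at each step, which here would cost a layer or need a dominating weight. The exact correction avoids both. The counting argument is due to [Chow, 1961], and [Roychowdhury et al., 1990] applied the same idea to networks. Counts of the same order, obtained from hyperplane arrangements, appear in [Baldi and Vershynin, 2019]. No cited result is assumed below.

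## 2 Layered Connectionist Models

Let $\theta(r)=1$ if $r>0$, and $\theta(r)=0$ otherwise. We apply $\theta$ to vectors coordinatewise. Note that $\theta(y)=y$ for every binary vector $y$.

**Definition** A *layer* is a map $x\mapsto\theta(Ax-b)$ between two Boolean cubes, where $A$ is a real matrix of *weights* and $b$ is a real vector of *thresholds*. Each output coordinate is a *neuron*, which *fires* when its value is 1. A *machine* with $t$ layers and width $w$ is a composition of $t$ layers that leads from $\{0,1\}^n$ to $\{0,1\}^m$, with every intermediate cube equal to $\{0,1\}^w$. Here $n,m,t,w$ are positive integers.

Following Ho, we write $H_{nm}(t)$ for the class of functions computed with $t$ layers and width $\max\{n,m\}$, and put $K=\max_{t\ge1}|H_{nm}(t)|$.

**Theorem 1** *For all $n,m,t\ge1$, if $|H_{nm}(t)|<K$, then $H_{nm}(t)\subsetneq H_{nm}(t+1)$.*

*Proof.* Let $w=\max\{n,m\}$, and let $S$ be the set of layers from $\{0,1\}^w$ to itself. Splitting off the first or the last layer of a machine gives

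$$
H_{nm}(t+1)=\begin{cases}H_{nm}(t)\circ S&\text{if } w=n,\\ S\circ H_{nm}(t)&\text{if } w=m.\end{cases}\tag{1}
$$

Since $S$ contains the identity, each class is contained in the next. The rule (1) is the same for every $t$. So if $H_{nm}(t+1)=H_{nm}(t)$, then all later classes equal $H_{nm}(t)$, and $|H_{nm}(t)|=K$. □

Next we bound the growth of these classes. The following lemma is used only for counting.

**Lemma 2 (Chow's argument)** *Fix the number and sizes of the layers of a machine with $n$ inputs, and let $P$ be the total number of weights and thresholds. Machines of this shape compute at most $(2^n+1)^P\le 2^{(n+1)P}$ functions.*

*Proof.* Run a machine on all $2^n$ inputs. For each threshold, record how often its neuron fires. For each weight, record how often both ends of its link have value 1. There are at most $(2^n+1)^P$ records, so it suffices to show that two machines with the same record agree in every layer.

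They agree at the input. Suppose that some layer has the value $v(x)$ in both machines, for every input $x$, and consider a neuron of the next layer. Let $F$ and $G$ be the sets of inputs on which it fires in the first and second machines. Let $\ell(x)=a\cdot v(x)-b$ be its net input in the first, so that $F=\{x:\ell(x)>0\}$. The records give $|F|=|G|$ and $\sum_F v(x)=\sum_G v(x)$. Hence $\sum_F\ell(x)=\sum_G\ell(x)$, and so

$$
\sum_{x\in F\setminus G}\ell(x)=\sum_{x\in G\setminus F}\ell(x)\le0 .
$$

Every term on the left is positive, so $F\subseteq G$. As $|F|=|G|$, we have $F=G$. □

**Corollary 3**

(a) *With $w=\max\{n,m\}$, we have $|H_{nm}(t+1)|\le 2^{w(w+1)^2}\,|H_{nm}(t)|$.*

(b) *For any width $w$, put $u=\max\{w,n,m\}$. Machines with $t$ layers and width $w$ compute at most $2^{t(n+1)u(u+1)}$ functions. If they compute all $2^{m2^n}$ functions, then*

$$
t\ge\frac{m2^n}{(n+1)u(u+1)}.
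$$

*Proof.* Lemma 2 gives $|S|\le2^{w(w+1)^2}$, so (a) follows from (1). For (b), apply Lemma 2 with $P\le tu(u+1)$. □

When all layers have size $n$, the factor in (a) is $2^{O(n^3)}$, which is within Ho's $O(n^{n^3})$. At width $n+m$, part (b) implies Ho's count $O(2^{t(n+m)^4})$ and the bound $t=\Omega(m2^n/(n+m)^4)$.

## 3 2-Layer Connectionist Models

Let $W_{nm}(w)$ be the class of functions computed with two layers and width $w$. The $w$ intermediate neurons are called *hidden*.

**Theorem 4** *For all $n,m,w\ge1$, if $|W_{nm}(w)|<2^{m2^n}$, then $W_{nm}(w)\subsetneq W_{nm}(w+1)$.*

*Proof.* Take a machine of width $w$ computing $f(x)=\theta(s(x))$, where $s(x)\in\mathbb R^m$ is the net input of the output layer (weighted sums minus thresholds). Let $p\in\{0,1\}^n$ and $y\in\{0,1\}^m$. Add the hidden neuron

$$
\delta(x)=\theta\Big(1-\sum_{i:\,p_i=0}x_i-\sum_{i:\,p_i=1}(1-x_i)\Big),
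$$

which fires exactly at $x=p$, and give it the outgoing weights $y-s(p)$. The new machine computes

$$
\theta\big(s(x)+\delta(x)\,(y-s(p))\big)=\begin{cases}y&\text{if }x=p,\\ f(x)&\text{if }x\ne p.\end{cases}\tag{2}
$$

The choice $y=f(p)$ shows that $W_{nm}(w)\subseteq W_{nm}(w+1)$. If equality holds, then the nonempty class $W_{nm}(w)$ is closed under overwriting any one value, so it contains every function. □

**Example 1** One hidden neuron $v=\theta(x_1+x_2)$, with $s=v$, computes OR. To write the value $y=0$ at $p=(1,1)$, add $\delta=\theta(x_1+x_2-1)$ with outgoing weight $y-s(p)=-1$. The result, $\theta(v-\delta)$, is 'exclusive or'.

Starting with no hidden neurons and applying (2) at every input shows that width $2^n$ suffices for all functions, which is Ho's Lemma 6. The proof also works for deeper machines.

**Corollary 5** *Fix $t\ge2$. Unless machines with $t$ layers and width $w$ compute all functions, those with $t$ layers and width $w+1$ compute a strictly larger class.*

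*Proof.* Put $\delta$ in the first hidden layer and copy it through one new neuron in each later hidden layer. Give the last of these neurons the outgoing weights $y-s(p)$, and give all remaining new links weight 0. Then (2) holds, and we conclude as before. □

We now count the 2-layer functions.

**Corollary 6** *We have $|W_{nm}(w)|\le 2^{(n+1)(w(n+m+1)+m)}$. If $W_{nm}(w)$ contains all functions, then*

$$
w\ge\frac{m\,(2^n-n-1)}{(n+1)(n+m+1)}.
$$

*Proof.* Apply Lemma 2 with $P=w(n+1)+m(w+1)$, and compare with $2^{m2^n}$. □

For $m=O(n)$, each added neuron multiplies this upper bound by $2^{O(n^2)}$, which is within Ho's factor $O(n^{n^2})$. For $m=O(n^2)$, we obtain Ho's bound $w=\Omega(m2^n/n^3)$.

Ho's two width estimates are written without a restriction on $m$, but both need one. The lower bound fails when $m/n^3\to\infty$, because width $2^n$ always suffices. The factor is stated as a bound on the ratio $|W_{nm}(w+1)|/|W_{nm}(w)|$, and for $n\ge2$ no function of $n$ alone bounds this ratio. Indeed, with one hidden neuron each output is one of four functions of that neuron, so $|W_{nm}(1)|\le2^{(n+1)^2}4^m$. With two, each output can be any of $0,1,x_1,\bar x_1,x_2,\bar x_2$, so $|W_{nm}(2)|\ge6^m$.

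For $m=O(n)$ we neither prove nor refute the literal ratio bound. The same applies to its analogue for adding a layer at width $n+m$. Ho's argument does not establish these ratios either: it counts the choices of new weights, but two machines for the same function can have different extensions. Ho's conclusions use only the cumulative counts, which Corollaries 3(b) and 6 supply.

## 4 Conclusion

Both hierarchies hold for the same reason: a class that fails to grow in one step is closed under that step. For depth the step is composition with a layer, and for width it is overwriting one value.

Ho's comparison of the two ways to extend a machine also follows. Let $m=O(n)$. To compute all functions, 2-layer machines need width $\Omega(2^n/n^2)$ and run in time 2, while machines of width $O(n)$ need time $\Omega(2^n/n^3)$. For $m=\Theta(n)$, Corollaries 3 and 6 improve both bounds by a factor of $n$.

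Ho asked whether time and space hierarchies hold beyond the two extreme cases. Corollary 5 gives the space hierarchy at every depth $t\ge2$. We have not treated the time hierarchy at arbitrary width.
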